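# The cost of bandwidth selection in pointwise estimation of a conditional density

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how many statistics must be computed to estimate a conditional density $f(x,\cdot)$ adaptively, at a fixed $x$ and in $\mathbb L_2$-norm. The design density is known, bounded, compactly supported and bounded below near $x$. The response is periodic and the total dimension $d$ is fixed.

We first consider statistical query procedures, which rely on each empirical mean only up to its standard deviation, as the Goldenshluger–Lepski method does. Take any family of sufficiently small bandwidths with sufficiently small variances, given by arbitrary matrices in $x$ and diagonal ones in $y$. We prove that the number of means needed for an oracle inequality is, up to constants, the packing number of the family. On anisotropic Hölder balls, the minimax rate then costs $(\log n)^d$ means when only the smoothness is unknown. It costs $n^\kappa$ means, with $\kappa$ explicit, when the axes of the covariate are unknown.

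We then allow norms of kernel statistics to be estimated directly. For known axes, a greedy rule attains the minimax rate with $O((\log\log n)^2)$ statistics and no monotonicity assumption. For unknown axes and known finite smoothness there is an explicit threshold on the anisotropy. Below it, $n^\zeta$ statistics suffice for every $\zeta>0$. Above it, a fixed power of $n$ is necessary in the enlarged query model.

## 1 Introduction

### 1.1 Motivation

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$, of dimensions $d_1,d_2\ge1$. Let $f(x,\cdot)$ be the density of $Y$ given $X=x$. In approximate Bayesian computation this is the posterior density, and only the observed value of $x$ matters.

Bertin, Lacour and Rivoirard (2016) estimate $f(x,\cdot)$ in $\mathbb L_2$-norm with the method of Goldenshluger and Lepski (2008, 2011), abbreviated GLM. They obtain the minimax rate on anisotropic Hölder balls, adaptively and without a logarithmic factor. They also require a reasonable computational cost. However, the GLM compares all pairs in a grid of at least $c(\log n)^d$ bandwidths, where $d=d_1+d_2$. If the directions of anisotropy are unknown, as when linear summaries of $X$ must be learned, the grid must also contain rotations. Its size is then a power of $n$. This raises three questions.

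1. Is it necessary to visit the whole grid?
2. Which rate can be reached with a smaller budget?
3. Integration in $y$ removes the logarithmic price of adaptation. Does it also reduce the computational price?

Several methods are cheaper than the GLM. Lacour, Massart and Rivoirard (2017) avoid pairwise comparisons for a global loss, but still visit the grid. The Rodeo of Lafferty and Wasserman (2008) follows one path of $O(d\log n)$ bandwidths. Nguyen, Lacour and Rivoirard (2022) develop it for the estimation of $f$ at a point $(x,y)$. Their rate is nearly optimal when the relevant variables have a common smoothness and the derivatives of the bias satisfy a monotonicity condition.

For unknown directions, Hristache et al. (2001) stretch a window iteratively, under an identifiability condition on the gradient. Lepski and Serdyukova (2014) need no such condition in the single-index model, but search over all directions. Serdyukova (2026) shows that unknown axes cost a logarithmic factor in pointwise regression.

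Computational lower bounds for index models are known when the dimension grows (Song et al., 2017; Damian et al., 2024). We know of no matching upper and lower bounds on the cost of anisotropic bandwidth selection.

### 1.2 Our strategy and our contributions

The analysis of the GLM uses the data through a single fact: each statistic is close to its expectation. We take this fact as the definition of a class of procedures, which ask *mean queries*. This is a Hilbert-valued form of the statistical query model (Kearns, 1998; Feldman et al., 2017).

Our main result, Theorems 1 and 2, shows that exhaustive search is optimal in this class. For any family of small enough bandwidths with small enough variances, the number of queries needed for an oracle inequality has the order of the packing number of the family. The lower bound allows arbitrary test functions, chosen sequentially and at random.

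We then add *norm queries*, which return the norm of an expectation with the accuracy of a quadratic statistic. Under the assumptions of Section 3, attaining the minimax rate takes the following numbers of queries (Theorems 3 to 5).

| | Mean queries | Mean and norm queries |
|---|---|---|
| Known axes, smoothness in a known bounded range | $\asymp(\log n)^d$ | $O((\log\log n)^2)$ |
| Unknown axes, known finite smoothness | $\asymp n^\kappa$ | at most $n^\zeta$ for any $\zeta>0$ if $\theta<s_Y/2$; at least a fixed power of $n$ if $\theta>s_Y/2$ |

Here $\kappa$, $\theta$ and $s_Y$ are defined in (3.2). For example, suppose that $f$ depends on $d_0$ unknown linear combinations of the covariates and has smoothness $a$ in these and in $y$. With mean queries, the cost is then $n^\kappa$ with
$$\kappa=\frac{d_0(d_1-d_0)}{2a+d_0+d_2}.$$
When there is a single rough direction, we also find the best rate for every smaller budget of mean queries.

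The lower bounds use the classical argument of Blum et al. (1994), in which queries are answered as if there were no signal. Our perturbations can be far from orthogonal, and they can outnumber the relevant Fourier coefficients. We control them by passing to a tensor power and using the geometry of ellipsoids. Tensor powers appear in query lower bounds in Brennan et al. (2021).

### 1.3 Overview and notations

Sections 2 and 3 give the query models and the assumptions. Section 4 treats oracle inequalities. Section 5 defines the greedy rules and Section 6 gives rates of convergence. Proofs are in Section 7 and in the Appendix.

The response takes values in the torus $\mathbb T^{d_2}=(\mathbb R/\mathbb Z)^{d_2}$. We set $\|g\|_{t,2}=\|g(t,\cdot)\|_2$ and $\|g\|_{\infty,2}=\sup_t\|g\|_{t,2}$. The loss is $\|\hat f-f\|_{x,2}$. We write $\Delta_zg=g(\cdot+z)-g$, fix an integer $r\ge1$ and put $\ell=dr$. For matrices and operators, $\|\cdot\|$ is the operator norm.

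A *bandwidth* is a block diagonal matrix $m=\mathrm{diag}(H,h_{d_1+1},\dots,h_d)$. Here $H$ is an invertible $d_1\times d_1$ matrix with $\|H\|\le1$, and each $h_i$ belongs to $\{1,\frac12,\frac14,\dots\}$. We also write $m=(H,h)$. Its standard deviation term, its resolution in $y$ and its bias term are
$$\sigma(m)=(n|\det m|)^{-1/2},\qquad D_h=\prod_{i>d_1}h_i^{-1},\qquad b_m(f)=\sup_{|w|\le1}\|\Delta^\ell_{mw}f\|_{\infty,2}.$$
Bandwidths are compared by the pseudo-metric
$$\rho(m,m')=\log\max\{\|m^{-1}m'\|,\|m'^{-1}m\|\}.$$
A set is *separated* if its elements are at mutual distances larger than $1/2$. The *packing number* $\mathcal N(\mathcal M)$ is the largest cardinality of a separated subset of $\mathcal M$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, $r$, the design and the smoothness parameters. They do not depend on $n$, $f$, the family of bandwidths or the number of queries.

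## 2 Methodology

### 2.1 Mean queries

Let $\phi$ be a function of $(X,Y)$ with values in a separable Hilbert space, square integrable when $f\equiv1$. Let $\mathbb E_f\phi$ and $\Gamma_f$ be its mean and covariance operator under $f$.

**Definition 1.** An admissible answer to the *mean query* $\phi$ is any $a$ such that $\|a-\mathbb E_f\phi\|^2\le \mathrm{tr}(\Gamma_f)/n$.

The right-hand side is the mean squared error of the empirical mean. A *procedure* asks at most $Q$ queries and returns $\hat f$. Each query may depend on the previous answers and on internal randomness. The procedure *achieves accuracy $\varepsilon$ at $f$* if, however admissible answers are chosen, $\|\hat f-f\|_{x,2}\le\varepsilon$ with probability at least $2/3$.

A whole kernel estimate, as a function of $y$, is one query. So is its derivative with respect to the bandwidth.

### 2.2 Norm queries

In high dimension, the norm of a mean is easier to estimate than the mean itself (see Ingster and Suslina, 2003).

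**Definition 2.** A *norm query* is a function $\phi(u,v)=w_1(u)\chi_1(v)+w_2(u)\chi_2(v)$, where $w_1,w_2$ are real, $\chi_1,\chi_2$ are Hilbert-valued, and all four are square integrable. An admissible answer is any real number within $(\|\Gamma_f\|_{HS}/n)^{1/2}$ of $\|\mathbb E_f\phi\|$.

This covers the difference of two kernel estimates with arbitrary weights in the covariate. Lemma 2 below shows that a sample provides such answers, up to logarithmic factors.

### 2.3 Discussion

All our upper bounds are proved both in these models and for estimators computed from the sample. Our lower bounds concern procedures that work for all admissible answers. They count statistics and are not bounds on the running time of arbitrary algorithms. They are also worst-case bounds, so they do not rule out fast methods under identifiability conditions.

## 3 Assumptions

Let $\mathrm f_X$ be the density of $X$. The following assumptions hold throughout.

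- $(H_1)$ $f$ belongs to the set $\mathcal F$ of continuous conditional densities on $\mathbb R^{d_1}\times\mathbb T^{d_2}$ that are bounded by $2$.
- $(H_2)$ $\mathrm f_X$ is known, bounded, and supported in a ball $B(x,R)$.
- $(H_3)$ $\mathrm f_X\ge\delta>0$ on $B(x,1)$.

Let $U$ be an orthogonal $d_1\times d_1$ matrix and let $\mathbf e_1,\dots,\mathbf e_d$ be the columns of $\mathrm{diag}(U,I)$. For $\alpha\in(0,r)^d$, the Hölder ball with axes $U$ is
$$\mathcal H(\alpha,U)=\{f\in\mathcal F:\ \|\Delta^r_{t\mathbf e_i}f\|_\infty\le|t|^{\alpha_i}\text{ for all }t\in\mathbb R,\ i\le d\}.$$
For $2\le i\le d_1$ we also allow $\alpha_i=\infty$, which means that $f$ is constant along $\mathbf e_i$. Index models are therefore included.

The ball with unknown axes is $\mathcal U(\alpha)=\bigcup_U\mathcal H(\alpha,U)$. For this ball we order the indices so that $\alpha_1\le\dots\le\alpha_{d_1}$. We put
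$$s_X=\sum_{i\le d_1}\frac1{\alpha_i},\qquad s_Y=\sum_{i>d_1}\frac1{\alpha_i},\qquad s=s_X+s_Y,\qquad \varepsilon_n=\varepsilon_n(\alpha)=n^{-\frac1{2+s}},\tag{3.1}$$
$$\nu=\sum_{i<j\le d_1}\Big(\frac1{\alpha_i}-\frac1{\alpha_j}\Big),\qquad\kappa=\frac{\nu}{2+s},\qquad\theta=\sum_{i\le d_1}\Big(\frac1{\alpha_1}-\frac1{\alpha_i}\Big).\tag{3.2}$$
The sequence $\varepsilon_n$ is the minimax rate of Bertin et al. (2016). Section 7.3 checks that it is also a lower bound for all estimators in our setting.

## 4 Kernel rules

### 4.1 Lower bound

Put $k=8d_1^2+2$.

**Theorem 1.** *There is $c>0$ with the following property. Let $\Lambda\ge1$ and let $\mathcal M$ be any family of bandwidths such that $\|m\|\le c/\Lambda$ and $\sigma(m)\le c/\Lambda$ for all $m\in\mathcal M$. Suppose that a procedure with $Q$ mean queries achieves, at every $f\in\mathcal F$, the accuracy*
$$\Lambda\inf_{m\in\mathcal M}\{b_m(f)+\sigma(m)\}.$$
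*Then $Q\ge c\,\Lambda^{-k(d+2)}\,\mathcal N(\mathcal M)$.*

### 4.2 Kernel estimator

Let $K_0$ be the uniform density on $[-\frac1{4d\ell},\frac1{4d\ell}]$, and set
$$K_1(t)=\sum_{i=1}^\ell(-1)^{i+1}\binom\ell i\frac1iK_0\Big(\frac ti\Big),\qquad K(z)=\prod_{i\le d}K_1(z_i),\qquad K_m=\frac{K(m^{-1}\cdot)}{|\det m|}.$$
To a kernel $W$ supported in $\{|u|\le1\}$ we associate the $\mathbb L_2(\mathbb T^{d_2})$-valued query
$$\phi[W](u,v)=W(x-u,\cdot-v)/\mathrm f_X(u).$$
Its mean is $(W*f)(x,\cdot)$. We denote by $\hat f_m$ and $\hat f_{m,m'}$ the answers to $\phi[K_m]$ and $\phi[K_m*K_{m'}]$. On a sample, these are the empirical means.

Let $\mathcal N(\mathcal M)<\infty$ and let $C_0$ be the constant of Lemma 1. Start from a maximal separated subset $S$ of $\mathcal M$ and ask for $\hat f_m$, $m\in S$. While $|S|\ge2$, repeat the following steps.

1. Choose distinct $m,m'\in S$ that maximize $T=\|\hat f_m-\hat f_{m'}\|_{x,2}$. Label them so that $\sigma(m)\ge\sigma(m')$.
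2. If $T\le8C_0\sigma(m)$, remove $m$.
3. Otherwise ask for $\hat f_{m,m'}$. Remove $m$ if $\|\hat f_{m,m'}-\hat f_{m'}\|_{x,2}\ge T/2$, and remove $m'$ if not.

The estimator $\hat f$ is the last remaining $\hat f_m$. The comparison in step 3 is that of the GLM. The idea of treating the farthest pair first is due to Mahalanabis and Štefankovič (2008).

### 4.3 Oracle inequality

For the sample version we use a condition of the kind imposed by Bertin et al. (2016).

- $(CK)$ Every $(H,h)\in\mathcal M$ satisfies $n|\det H|\ge\log^3n$ and $\log^2n\le D_h\le n$.

**Theorem 2.** *The rule above asks at most $2\mathcal N(\mathcal M)-1$ mean queries. For all $f\in\mathcal F$ and all admissible answers,*
$$\|\hat f-f\|_{x,2}\le C\inf_{m\in\mathcal M}\{b_m(f)+\sigma(m)\}.$$
*Under $(CK)$, the same inequality holds on the sample with probability at least $1-C/n$.*

For every fixed and large enough $\Lambda$, Theorems 1 and 2 match up to constants.

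## 5 Greedy rules

We write $\hat N(W)$ for the answer to the norm query $\phi[W]$, and set
$$\tau(m)=(\log n)^2\,\sigma(m)\,D_h^{-1/4}.$$
When $D_h$ is a power of $n$, $\tau(m)$ is polynomially smaller than $\sigma(m)$. A strongly undersmoothed kernel can then be used to measure the bias of other kernels. This is a local form of the comparison to overfitting of Lacour et al. (2017).

Each rule below asks its norm queries in at most $\log^2n$ rounds and ends with one mean query. On a sample, the first half of the data is split into $\lceil\log^2n\rceil$ parts, one for each round, and $\hat N$ is computed as in Lemma 2. The final mean is computed on the second half and clipped to $[0,2]$.

### 5.1 Known axes

Fix $0<\alpha_-<\alpha_+<r$. We identify $j\in\mathbb N^d$ with the bandwidth $\mathrm{diag}(2^{-j_1},\dots,2^{-j_d})$. Put
$$\beta=\frac1{\alpha_+(2+d/\alpha_-)},\qquad J=\Big\lceil\frac{\beta\log_2n}{4d}\Big\rceil.$$
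Let $\mathcal G$ be the set of $j\in(J\mathbb N)^d$ whose coordinates are at most $J+\log_2n$. Its cardinality is bounded.

*Pilot.* Let $\tilde j$ minimize $A(j)+\tau(j)$ over $\mathcal G$, where
$$A(j)=\max_{j'\in\mathcal G}\{\hat N(K_{j'}*K_j-K_{j'})-\tau(j')\}_+ .$$

*Sweep at level $t$.* Start from $j=\tilde j$ and treat the coordinates $i=1,\dots,d$ in turn. Call $l\le j_i$ *acceptable* if $l=j_i$ or $\hat N(K_{j'}-K_j)\le t$, where $j'$ is $j$ with $j_i$ replaced by $l$. By bisection, find an acceptable $l$ such that $l=0$ or $l-1$ is not acceptable, and replace $j_i$ by $l$. Let $j(t)$ be the final index. The level $t$ is *successful* if $\sigma(j(t))\le t$.

*Output.* Run a bisection on the levels $2^i$, $|i|\le\lceil\log_2n\rceil$, treating the largest as successful and the smallest as unsuccessful. It finds a successful $t$ such that $t/2$ is unsuccessful. Return $\tilde f=\hat f_{j(t)}$.

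Neither bisection requires the tested property to be monotone.

### 5.2 Unknown axes

Here $\alpha$ is known and finite, and $\zeta\in(0,1)$ is fixed. For $i>d_1$, let $h_i$ be $\varepsilon_n^{1/\alpha_i}$ rounded up to a power of two. Let $K_h$ be the corresponding product kernel in $y$. Put $\eta=n^{-\zeta/d_1}$ and choose an integer $q\ge\max(\ell,d_1/\zeta)$.

Consider forms $P(\xi)=\sum_i\langle v_i,\xi\rangle^{2q}$, where the $v_i$ span $\mathbb R^{d_1}$. Let $W_P$ be the kernel with Fourier transform $e^{-P}$, and let $V(P)$ be the volume of $\{P\le1\}$. Since $P^{1/2q}$ is a norm, John's theorem provides a matrix $H_P$ with
$$|H_P^\top\xi|\le P(\xi)^{1/2q}\le\sqrt{d_1}\,|H_P^\top\xi|.\tag{5.1}$$
We write $P_v=P+\langle v,\cdot\rangle^{2q}$. In queries, $W_P$ is truncated to the unit ball.

Let $R_0$ and $C_2$ be the constants chosen in Section 7.4. Fix an $\eta$-net of the sphere of radius $R_0$ with at most $C\eta^{1-d_1}$ points. Start from $P_0(\xi)=\sum_i(\varepsilon_n^{1/\alpha_1}\xi_i)^{2q}$. While $V(P)>C_2\varepsilon_n^{-s_X}$, repeat the following steps.

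1. Take as candidates the vectors $v=H_Pw$, with $w$ in the net, such that $|v|\le2\varepsilon_n^{1/\alpha_{d_1}}$.
2. Choose the candidate that minimizes $\hat N((W_{P_v}-W_P)\otimes K_h)$, and replace $P$ by $P_v$.

Return the answer $\tilde f$ to the mean query $\phi[W_P\otimes K_h]$.

Each step stretches the window in the direction that changes the mean least. As in the ellipsoid method, progress is measured by volume. The axes themselves are never estimated.

## 6 Rates of convergence

Let $\mathcal R_n(\alpha,Q)$ be the infimum of the accuracies achievable uniformly on $\mathcal U(\alpha)$ with $Q\ge1$ mean queries. Let $\mathcal R^*_n(\alpha,Q)$ be the same quantity when norm queries are also allowed. All statements of this section hold for $n$ large enough.

### 6.1 Lower bounds

**Theorem 3.** *(i) Fix $\Lambda\ge1$. Suppose that a procedure with $Q$ mean queries achieves accuracy $\Lambda\varepsilon_n(\alpha)$ on $\mathcal H(\alpha,I)$ for all $\alpha\in[\alpha_-,\alpha_+]^d$. Then $Q\ge c_\Lambda(\log n)^d$.*

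*(ii) Let $1/\gamma=\nu+k(2+s)$. For $1\le Q\le n^\kappa$,*
$$\mathcal R_n(\alpha,Q)\ge c\,\varepsilon_n\,(n^\kappa/Q)^\gamma .$$

*(iii) For all $Q\ge1$,*
$$\mathcal R_n(\alpha,Q)\ge c\,(nQ)^{-\frac1{2+d_1/\alpha_1+s_Y}},\qquad \mathcal R_n^*(\alpha,Q)\ge c\,(nQ)^{-\frac1{2+d_1/\alpha_1+s_Y/2}}.$$

By (i), no path of $O(d\log n)$ mean queries can attain all the anisotropic minimax rates. By (ii), a budget $n^{\kappa'}$ with $\kappa'<\kappa$ loses a power of $n$ in the rate.

Part (iii) shows that the product $nQ$ is governed by the worst smoothness $\alpha_1$ in all $d_1$ directions. Hidden anisotropy reduces the necessary sample size, but it does not reduce the necessary value of $nQ$.

**Remark.** U-statistics of a fixed order $p$ do not remove this dependence on the dimension. Allow queries $\phi$ of $p$ observations, with squared tolerance $\mathrm{tr}(\Gamma_f)/n^p$. For symmetric $\phi$, this is at most the variance of the U-statistic. Section 7.3 shows that the accuracy on $\mathcal U(\alpha)$ is still at least $c_p(n^pQ)^{-1/(2+d_1/\alpha_1)}$.

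### 6.2 Upper bounds for kernel rules

**Theorem 4.** *For suitable families $\mathcal M$, the rule of Section 4.2 achieves the following accuracies.*

*(i) $C\varepsilon_n(\alpha)$ on $\mathcal H(\alpha,I)$, simultaneously for all $\alpha\in[\alpha_-,\alpha_+]^d$, with $C(\log n)^d$ mean queries.*

*(ii) $C\varepsilon_n$ on $\mathcal U(\alpha)$, with $Cn^\kappa$ mean queries.*

*(iii) $C(nQ)^{-1/(2+d_1/\alpha_1+s_Y)}$ on $\mathcal U(\alpha)$, with $Q$ mean queries, provided that $d_1\ge2$, $\alpha_2=\dots=\alpha_{d_1}$ and $1\le Q\le n^\kappa$.*

*Each bound also holds on the sample with probability at least $1-C/n$.*

Each part matches the corresponding part of Theorem 3. Part (ii) also shows that, for our loss, unknown axes do not cost the logarithm found by Serdyukova (2026) for the pointwise loss.

### 6.3 Upper bounds for greedy rules

**Theorem 5.** *(i) The rule of Section 5.1 asks at most $C(\log\log n)^2$ queries. It achieves accuracy $C\varepsilon_n(\alpha)$ on $\mathcal H(\alpha,I)$ for all $\alpha\in[\alpha_-,\alpha_+]^d$.*

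*(ii) Suppose that $\alpha$ is finite and $\theta<s_Y/2$. The rule of Section 5.2 asks at most $n^\zeta$ queries. It achieves accuracy $C\varepsilon_n$ on $\mathcal U(\alpha)$, where $C$ also depends on $\zeta$.*

*In both cases, the sample version satisfies $\mathbb E\|\tilde f-f\|_{x,2}^2\le C\varepsilon_n^2$.*

Since $d_1/\alpha_1=s_X+\theta$, Theorem 3 (iii) gives a converse to part (ii).

**Corollary 1.** *If $\theta>s_Y/2$, achieving accuracy $\Lambda\varepsilon_n$ on $\mathcal U(\alpha)$ takes at least $c_\Lambda n^{(\theta-s_Y/2)/(2+s)}$ mean or norm queries.*

Three questions remain open: the case $\theta=s_Y/2$, the exact exponent above this threshold, and the order of $\mathcal R_n(\alpha,Q)$ at intermediate budgets when there are several rough directions.

## 7 Proofs

We first state three lemmas, which are proved in the Appendix. We then prove the main lower bound (Section 7.1), the oracle inequality (Section 7.2), the rates (Section 7.3) and the results on greedy rules (Section 7.4).

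**Lemma 1.** *Let $W=w\otimes\chi$, where $w$ is supported in the unit ball, $\|w\|_1+\|\chi\|_1\le C$, $\|w\|_\infty\le CV$ and $\|\chi\|_\infty\le CD$. Then the query $\phi[W]$ satisfies*
$$\mathrm{tr}\,\Gamma_f\le CVD,\qquad\|\Gamma_f\|_{HS}\le CV\sqrt D .$$
*There is $C_0$ such that admissible answers $\hat f_m$ and $\hat f_{m,m'}$ lie within $C_0\sigma(m)$ of their means. If $S$ is separated and satisfies $(CK)$, this holds for the empirical means, simultaneously over $m,m'\in S$, with probability at least $1-C/n$.*

**Lemma 2.** *Let $B\le N/2$ be odd. Split $N$ observations into $B$ pairs of blocks of size $\lfloor N/2B\rfloor$. Let $T_i$ be the inner product of the two block means of $\phi$ in the $i$th pair. With probability at least $1-e^{-B/8}$, the median of the $\{T_i\}_+^{1/2}$ is within $C(B\|\Gamma_f\|_{HS}/N)^{1/2}$ of $\|\mathbb E_f\phi\|$.*

**Lemma 3.** *(a) Among the bandwidths with a given $h$, a separated set has at most $Ce^{4d_1^2t}$ points in any $\rho$-ball of radius $t$.*

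*(b) If $H_0=\mathrm{diag}(h_1,\dots,h_{d_1})$ with $h_1\le\dots\le h_{d_1}$, then*
$$\mathcal N\{(UH_0,h):U\text{ orthogonal}\}\asymp\prod_{i<j\le d_1}h_j/h_i .$$

We also need three elementary bounds.

First, $\Delta_{z_1+\dots+z_p}$ is a sum of translates of the commuting operators $\Delta_{z_i}$. Every monomial in its $(pq)$th power contains some $\Delta^q_{z_i}$. Hence, for all integers $p,q\ge1$,
$$\|\Delta^{pq}_{z_1+\dots+z_p}g\|_\infty\le C\sum_i\|\Delta_{z_i}^qg\|_\infty.\tag{7.1}$$

Second, let $f\in\mathcal H(\alpha,U)$ and $m=\mathrm{diag}(U,I)\,\mathrm{diag}(h_1,\dots,h_d)$ with $h_i\le2\varepsilon^{1/\alpha_i}$. Then (7.1) gives
$$b_m(f)\le\sup_{|w|\le1}\|\Delta^\ell_{mw}f\|_\infty\le C\varepsilon.\tag{7.2}$$

Third, $\int K_1(t)g(\cdot-tz)\,dt-g=\pm\int K_0(t)\Delta^\ell_{-tz}g\,dt$. Convolution with $K_m$ is the product of $d$ such smoothings, along the columns of $m$. Telescoping gives
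$$\|K_m*f-f\|_{\infty,2}+\|K_{m'}*K_m*f-K_{m'}*f\|_{\infty,2}\le Cb_m(f).\tag{7.3}$$

### 7.1 Proof of Theorem 1

#### 7.1.1 Reduction to a single query

We say that a query *sees* $f$ if its exact answer under the constant density $1$ is not admissible under $f$.

**Proposition 1.** *Let $\pi$ be a finitely supported probability on $\mathcal F$. Suppose that every query sees $f\sim\pi$ with probability at most $1/(10Q)$. Then, for every procedure with $Q$ queries, there is $f$ in the support of $\pi$ such that the procedure does not achieve an accuracy smaller than $\frac12\|f-1\|_{x,2}$ both at $f$ and at $1$.*

*Proof.* Run the procedure with the exact answers under $1$. Its queries then depend only on its internal randomness. By a union bound and Fubini's theorem, some $f$ in the support is seen by none of them with probability at least $9/10$.

Under this $f$, give the same answers whenever they are admissible. The two outputs then coincide with probability at least $9/10$. If both accuracies were achieved, then with probability at least $9/10-2/3>0$ the common output would be at distance less than $\frac12\|f-1\|_{x,2}$ from both $f$ and $1$. This is impossible. ∎

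To a query $\phi$ we associate the operator $\Phi g=\mathbb E_1[(\phi-\mathbb E_1\phi)g]$ on $\mathbb L_2(\mathrm f_X(u)\,du\,dy)$. It satisfies $\Phi\Phi^*=\Gamma_1$.

Let $f=1+g\ge1/2$. Then $\mathbb E_f\phi-\mathbb E_1\phi=\Phi g$. Moreover $\Gamma_f\succeq\frac12\Gamma_1$, because a variance is a minimum of second moments. So the query can see $f$ only if
$$2n\|\Phi g\|^2>\mathrm{tr}\,\Gamma_1\ \text{ (mean query)},\qquad 2n\|\Phi g\|^2>\|\Gamma_1\|_{HS}\ \text{ (norm query)}.\tag{7.4}$$

#### 7.1.2 The perturbations

For each $h$, let $(e_{h,l})_{l\le D_h}$ be the tensor products of periodized Meyer wavelets at the scales $h_{d_1+1},\dots,h_d$. These functions have mean zero and are orthonormal as both $h$ and $l$ vary. For $\omega\in\{-1,1\}^{D_h}$, put
$$\psi_{h,\omega}=D_h^{-1/2}\sum_l\omega_le_{h,l}.$$
Then $\|\psi_{h,\omega}\|_2=1$. Since the wavelet is a Schwartz function, $y\mapsto\psi_{h,\omega}(\mathrm{diag}(h)y)$ and its derivatives up to order $\ell$ are bounded uniformly in $h$ and $\omega$.

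Let $G_0$ be a smooth function with $\mathbf 1_{[-R,R]}\le G_0\le\mathbf 1_{[-2R,2R]}$, and let $G(u)=\prod_iG_0(u_i)$. For a bandwidth $m=(H,h)$ and an amplitude $a_m>0$, define
$$f_{m,\omega}(u,y)=1+a_m\,G(H^{-1}(u-x))\,\psi_{h,\omega}(y).$$
There is $c_0>0$ such that $f_{m,\omega}\in\mathcal F$ and $f_{m,\omega}\ge1/2$ whenever $a_m\le c_0$. Moreover
$$\|f_{m,\omega}-1\|_{x,2}=a_m,\qquad\|\Delta_z^pf_{m,\omega}\|_\infty\le Ca_m\min(1,|m^{-1}z|^p)\quad(1\le p\le\ell).\tag{7.5}$$

Given a query, define positive operators $S_h$ on $\mathbb L_2(\mathrm f_X)$ by
$$\langle v,S_hv\rangle=\sum_l\|\Phi(v\otimes e_{h,l})\|^2 .$$
By orthonormality,
$$\sum_h\mathrm{tr}\,S_h\le\|\Phi\|_{HS}^2=\mathrm{tr}\,\Gamma_1.\tag{7.6}$$

The next proposition is the key step. It says that one query can examine only a bounded number of bandwidths at their noise level.

**Proposition 2.** *Let $S$ be finite and separated, and suppose that $a_m\le\min(c_0,A\sigma(m))$ for all $m\in S$. Draw $m$ uniformly in $S$, and then $\omega$ uniformly. Every mean query sees $f_{m,\omega}$ with probability at most $CA^{2k}/|S|$.*

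*Proof.* A query with $\Gamma_1=0$ sees nothing, so we may assume that $\mathrm{tr}\,\Gamma_1=1$. Put $v_H=|\det H|^{-1/2}G(H^{-1}(\cdot-x))$ and $g=f_{m,\omega}-1$. Then
$$\sqrt n\,g=\frac{a_m}{\sigma(m)}\sum_l\omega_l\,v_H\otimes e_{h,l}.$$
We use (7.4), Markov's inequality and the Kahane–Khintchine inequality $\mathbb E\|\sum\omega_lz_l\|^{2k}\le C_k(\sum\|z_l\|^2)^k$. They give
$$\mathbb P_\omega(\text{the query sees }f_{m,\omega})\le CA^{2k}\langle v_H,S_hv_H\rangle^k.\tag{7.7}$$

Fix $h$. Below, $H$ and $H'$ range over the matrices such that $(H,h)$ and $(H',h)$ belong to $S$. We have $\langle v_H,S_hv_H\rangle^k=\langle v_H^{\otimes k},S_h^{\otimes k}v_H^{\otimes k}\rangle$. The sum of the rank-one operators associated with the vectors $v_H^{\otimes k}$ has the same norm as their Gram matrix. This norm is at most the largest row sum, so
$$\sum_H\langle v_H,S_hv_H\rangle^k\le(\mathrm{tr}\,S_h)^k\,\max_H\sum_{H'}\langle v_H,v_{H'}\rangle^k.\tag{7.8}$$

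Let $\lambda_1,\dots,\lambda_{d_1}$ be the singular values of $H^{-1}H'$, and let $B$ be a centered ball containing the support of $G$. The set $B\cap H^{-1}H'B$ has volume at most $C\prod_i\min(1,\lambda_i)$. Since $\mathrm f_X$ is bounded,
$$0\le\langle v_H,v_{H'}\rangle\le C\prod_i\min(\lambda_i,\lambda_i^{-1})^{1/2}\le Ce^{-\rho((H,h),(H',h))/2}.$$
By Lemma 3 (a), the maximum in (7.8) is at most
$$C\sum_{t=0}^\infty e^{4d_1^2t}e^{-kt/2}.$$
This series converges because $k/2=4d_1^2+1$. It remains to sum (7.7) over $S$, using (7.8) and (7.6). ∎

#### 7.1.3 End of the proof

Let $S\subset\mathcal M$ be finite and separated. Let $\lambda$ be the power of two in $[C_1\Lambda,2C_1\Lambda)$, where $C_1$ is a large constant. If $c$ is small, $\lambda S$ is a separated set of bandwidths. We give to $\lambda m$ the amplitude
$$5\Lambda\sigma(m)=5\Lambda\lambda^{d/2}\sigma(\lambda m)\le c_0 .$$

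By (7.5), $b_m(f_{\lambda m,\omega})\le C\Lambda\sigma(m)\lambda^{-\ell}\le\sigma(m)$. The procedure therefore achieves accuracy $2\Lambda\sigma(m)$ both at $f_{\lambda m,\omega}$ and at $1$. This is less than half their distance.

Propositions 1 and 2, with $A=5\Lambda\lambda^{d/2}$, then force $CA^{2k}/|S|>1/(10Q)$. Since $A^{2k}\le C\Lambda^{k(d+2)}$, the theorem follows. ∎

### 7.2 Proof of Theorem 2

By Lemma 1, we may assume that $\hat f_m$ and $\hat f_{m,m'}$ are always within $C_0\sigma(m)$ of their means. In step 3 we have $2C_0\sigma(m)<T/4$, so (7.3) gives
$$\|\hat f_{m,m'}-\hat f_{m'}\|_{x,2}\le Cb_m(f)+T/4,\qquad\|\hat f_{m,m'}-\hat f_{m}\|_{x,2}\le Cb_{m'}(f)+T/4 .$$
If $m$ is removed, the first norm is at least $T/2$. If $m'$ is removed, the second is at least $T/2$ by the triangle inequality. So a bandwidth $\mu$ removed in step 2 or step 3 always satisfies $T\le C\{b_\mu(f)+\sigma(\mu)\}$.

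At that time, $T$ is the diameter of a set that contains both $\hat f_\mu$ and the final output. Hence, for every $\mu$ in the initial set $S$,
$$\|\hat f-f\|_{x,2}\le\|\hat f-\hat f_\mu\|_{x,2}+\|\hat f_\mu-f\|_{x,2}\le C\{b_\mu(f)+\sigma(\mu)\}.$$

Every $m\in\mathcal M$ is within distance $1/2$ of some $\mu\in S$. Then $\sigma(\mu)\le e^{d/4}\sigma(m)$. Also $b_\mu(f)\le2^\ell b_m(f)$, because $e^{1/2}<2$ and $\|\Delta_{2z}^\ell f\|_{\infty,2}\le2^\ell\|\Delta_z^\ell f\|_{\infty,2}$.

Finally, the rule asks $|S|$ initial queries and at most one more for each removal. ∎

### 7.3 Proofs of Theorems 3 and 4

For $\varepsilon\le1$, put $h_i=\varepsilon^{1/\alpha_i}$, rounded up to a power of two when $i>d_1$. Let $\mathcal M_\varepsilon$ be the corresponding family of Lemma 3 (b). Then
$$\mathcal N(\mathcal M_\varepsilon)\asymp\varepsilon^{-\nu},\qquad D_h\asymp\varepsilon^{-s_Y},\qquad\sigma(m)^2\asymp\varepsilon^{-s}/n\quad(m\in\mathcal M_\varepsilon).\tag{7.9}$$

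If $\alpha$ is finite, (7.5) shows that $f_{m,\omega}\in\mathcal U(\alpha)$ for $m\in\mathcal M_\varepsilon$ and $a_m=c_1\varepsilon$, where $c_1$ is small. If $\alpha_i=\infty$, the $i$th factor $G_0$ equals $1$ on $B(x,R)$, and we delete it. This changes neither the law of the data nor the section at $x$, and the modified function belongs to $\mathcal U(\alpha)$.

These functions also give the statistical lower bound. Fix $m\in\mathcal M_{\varepsilon_n}$. Changing one sign of $\omega$ changes the law of the sample by a Kullback divergence at most $Cc_1^2$. It changes the section by $4a_m^2/D_h$ in squared norm, in orthogonal directions. For $c_1$ small, Assouad's lemma (Tsybakov, 2009, Section 2.7) shows that every estimator has maximal squared risk at least $c\varepsilon_n^2$.

**Proof of Theorem 3 (i).** The map $(1/\alpha_i)_i\mapsto(1/(\alpha_i(2+s)))_i$ has the continuous inverse $z\mapsto2z/(1-\sum z_i)$. So the image of $[\alpha_-,\alpha_+]^d$ contains a cube. It follows that at least $c(\log n)^d$ dyadic diagonal bandwidths have the form $m=\mathrm{diag}(\varepsilon_n(\alpha)^{1/\alpha_i})$ with $\alpha\in[\alpha_-,\alpha_+]^d$. They are separated, and $\sigma(m)=\varepsilon_n(\alpha)$.

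Fix a power of two $\lambda$ with $\lambda^{\alpha_-}\ge C\Lambda$, and give to $\lambda m$ the amplitude $3\Lambda\sigma(m)$. By (7.5), $f_{\lambda m,\omega}\in\mathcal H(\alpha,I)$ for $n$ large. We conclude by Propositions 1 and 2, with $A=3\Lambda\lambda^{d/2}$.

**Proof of Theorem 3 (ii).** Put $t=c_2(n^\kappa/Q)^\gamma$ and $\varepsilon=t\varepsilon_n$. Since $\nu\gamma\le1$, we have $\varepsilon\le c_2$. Take a largest separated subset $S$ of $\mathcal M_\varepsilon$, with amplitudes $c_1\varepsilon$. By (7.9), $|S|\ge cn^\kappa t^{-\nu}$, and we may take $A^2=Ct^{2+s}$.

The bound of Proposition 2 is then $Ct^{1/\gamma}n^{-\kappa}$. This is at most $1/(10Q)$ if $c_2$ is small. Proposition 1 gives $\mathcal R_n(\alpha,Q)\ge c_1\varepsilon/2$.

**Proof of Theorem 3 (iii).** We use plane waves. Periodic ridge functions are a standard source of query lower bounds (Song et al., 2017).

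Let $\Xi=\{1,\dots,\lceil\varepsilon^{-1/\alpha_1}\rceil\}^{d_1}$ and $c_\xi(u)=\cos(2\pi\langle\xi,u-x\rangle)$ for $\xi\in\Xi$. With $h$ as in $\mathcal M_\varepsilon$, put
$$g_{\xi,\omega}=c_1\varepsilon\,c_\xi\otimes\psi_{h,\omega}.$$
For $c_1$ small, $1+g_{\xi,\omega}$ belongs to $\mathcal H(\alpha,U)$ for any $U$ with first column $\xi/|\xi|$. Its distance to $1$ is $c_1\varepsilon$.

The $c_\xi$ are orthogonal for Lebesgue measure on a cube of integer side that contains $B(x,R)$. By $(H_2)$ and Bessel's inequality, $\sum_\xi\langle v,c_\xi\rangle^2\le C\|v\|^2$ in $\mathbb L_2(\mathrm f_X)$. Therefore
$$\sum_\xi\mathbb E_\omega\|\Phi g_{\xi,\omega}\|^2=\frac{c_1^2\varepsilon^2}{D_h}\sum_\xi\langle c_\xi,S_hc_\xi\rangle\le\frac{C\varepsilon^2}{D_h}\,\mathrm{tr}\,S_h .$$

For a mean query, $\mathrm{tr}\,S_h\le\mathrm{tr}\,\Gamma_1$. By (7.4) and Markov's inequality, the query sees a uniformly drawn perturbation with probability at most
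$$\frac{Cn\varepsilon^2}{D_h|\Xi|}\le Cn\,\varepsilon^{2+d_1/\alpha_1+s_Y}.$$

For a norm query, $\Phi(v\otimes e_{h,l})=0$ whenever $v$ is orthogonal to $w_1$ and $w_2$. So $\mathrm{tr}\,S_h$ is the trace of the compression of $\Phi^*\Phi$ to a space of dimension at most $2D_h$. Hence $\mathrm{tr}\,S_h\le\sqrt{2D_h}\,\|\Gamma_1\|_{HS}$, and the probability is at most $Cn\,\varepsilon^{2+d_1/\alpha_1+s_Y/2}$. This second bound covers mean queries too.

In each model, choose $\varepsilon$ so that the bound equals $1/(10Q)$, and apply Proposition 1. ∎

**Proof of the Remark.** Fix $\omega$ and define $\Phi$ on the $p$-fold product space. Now $\Gamma_f\succeq2^{-p}\Gamma_1$, and
$$\mathbb E_f\phi-\mathbb E_1\phi=\sum_I\Phi\big(g_{\xi,\omega}^{\otimes I}\big),$$
where $I$ ranges over the nonempty subsets of $\{1,\dots,p\}$. For each $I$, the functions $g^{\otimes I}_{\xi,\omega}$ are orthogonal for Lebesgue measure on the product of the cubes and tori, with norms at most $C_p\varepsilon$. As above, a query sees the perturbation with probability at most $C_pn^p\varepsilon^2/|\Xi|$. Proposition 1 applies. ∎

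**Proof of Theorem 4.** In each case we combine Theorem 2 with (7.2).

For (i), take all dyadic diagonal bandwidths that satisfy $(CK)$. There are at most $C(\log n)^d$ of them. For $n$ large they include the rounding of $\mathrm{diag}(\varepsilon_n(\alpha)^{1/\alpha_i})$ for every $\alpha$.

For (ii), take $\mathcal M_{\varepsilon_n}$ and use (7.9).

For (iii), note that $\nu=(d_1-1)(1/\alpha_1-1/\alpha_2)$ and $s_X+\nu=d_1/\alpha_1$. Let $\varepsilon=(nQ)^{-1/(2+s+\nu)}$. Since $Q\le n^\kappa$, we have $\varepsilon\ge\varepsilon_n$, and hence $Q\le\varepsilon^{-\nu}$. In the definition of $\mathcal M_\varepsilon$, replace each of $h_2,\dots,h_{d_1}$ by
$$h_1\max(1,cQ)^{1/(d_1-1)}\le\varepsilon^{1/\alpha_2}.$$
If $cQ\le1$, the packing number is $1$. Otherwise, by Lemma 3 (b), it is at most $Q/2$ for $c$ small. The bias term is at most $C\varepsilon$, and $\sigma(m)^2\asymp(nQ\,\varepsilon^{d_1/\alpha_1+s_Y})^{-1}=\varepsilon^2$.

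In (ii) and (iii), both $D_h$ and $n|\det H|=D_h/\sigma(m)^2$ exceed a power of $n$, and $D_h\le n$. So $(CK)$ holds for $n$ large. ∎

### 7.4 Proof of Theorem 5

On a sample, we apply Lemma 2 conditionally on the previous rounds, with $N\asymp n/\log^2n$ and with $B$ the smallest odd integer above $16\log n$. There are at most $n$ queries. So, with probability at least $1-1/n$, all errors are at most $C(\log n)^{3/2}(\|\Gamma_f\|_{HS}/n)^{1/2}$.

The covariance of a difference is at most twice the sum of the covariances. Hence, for the difference of two kernels satisfying the conditions of Lemma 1 with the same $(V,D)$, and for $n$ large, we may assume in both settings that
$$\text{the error of }\hat N\text{ is at most }(\log n)^2\,(V\sqrt D/n)^{1/2}.\tag{7.10}$$
Because of the clipping, the exceptional event contributes at most $4/n$ to the squared risk. It therefore suffices to show that, under (7.10), the selected kernel has bias and standard deviation at most $C\varepsilon$, where $\varepsilon=\varepsilon_n(\alpha)$.

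#### 7.4.1 Known axes

Write $F_j=(K_j*f)(x,\cdot)$ and $F_{j,j'}=(K_j*K_{j'}*f)(x,\cdot)$. Let $j^*_i=\lceil\alpha_i^{-1}\log_2(1/\varepsilon)\rceil$, so that $\sigma(j^*)\le C\varepsilon$.

*The pilot.* By (7.10), the error in the term of index $j'$ of $A(j)$ is at most $\tau(j')$. Hence $A(j)\le Cb_j(f)$ by (7.3), and $\|F_{j,j'}-F_{j'}\|_2\le A(j)+2\tau(j')$. For every $j\in\mathcal G$, it follows that
$$\|F_{\tilde j}-F_j\|_2\le A(j)+2\tau(\tilde j)+A(\tilde j)+2\tau(j)\le4\{A(j)+\tau(j)\}.$$

Let $j$ be $j^*$ rounded up to $\mathcal G$. Then $b_j(f)\le C\varepsilon$. The resolution in $y$ of $j^*$ is at least $n^\beta$, so
$$\tau(j)\le2^{dJ/2}\tau(j^*)\le Cn^{\beta/8}(\log n)^2\,\varepsilon\, n^{-\beta/4}\le\varepsilon .$$
Therefore
$$\|F_{\tilde j}-f(x,\cdot)\|_2+\tau(\tilde j)\le C\varepsilon.\tag{7.11}$$

*The sweeps.* Every index met in a sweep is coordinatewise at most $\tilde j$. So every error is at most $\tau(\tilde j)$, and for all $t$,
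$$\|F_{j(t)}-F_{\tilde j}\|_2\le d\,(t+\tau(\tilde j)).\tag{7.12}$$

Suppose that $j$ and $j'$ differ only in coordinate $i$, and that $j_i,j'_i\ge j_i^*$. The two smoothings along the $i$th axis each move $f$ by at most $C\varepsilon$. The remaining smoothings are common to both kernels. So $\|F_j-F_{j'}\|_2\le C\varepsilon$.

Hence there is $C_3$ such that, for $t\ge C_3\varepsilon$, every $l\in[j_i^*,j_i]$ is acceptable. The bisection returns either $0$ or a value whose predecessor is not acceptable. In both cases it returns $l\le j_i^*$. Thus $j(t)\le j^*$, and after enlarging $C_3$ every $t\ge C_3\varepsilon$ is successful.

Levels $t\le1/n$ are unsuccessful, since $\sigma\ge n^{-1/2}$. The selected level therefore satisfies $\sigma(j(t))\le t\le2C_3\varepsilon$. By (7.11) and (7.12), the bias is at most $C\varepsilon$.

The pilot takes $O(1)$ queries. There are $O(\log\log n)$ sweeps, each with $O(\log\log n)$ queries. ∎

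#### 7.4.2 Unknown axes

*The kernels.* By (5.1), the form $\xi\mapsto P(H_P^{-\top}\xi)$ lies between $|\xi|^{2q}$ and $d_1^q|\xi|^{2q}$. Its coefficients are thus bounded. It follows that $W_P=|\det H_P|^{-1}W(H_P^{-1}\cdot)$, where $W$ stays in a bounded subset of the Schwartz space. Consequently
$$V(P)\asymp|\det H_P|^{-1},\qquad\|W_P\|_1\le C,\qquad\|W_P\|_\infty\le CV(P),\qquad\|\Delta^q_{H_Pw}W_P\|_1\le C|w|^q.\tag{7.13}$$

We have $W_{P_v}*g=T_v(W_P*g)$, where $T_vg=\int\varphi(t)g(\cdot-tv)\,dt$ and $\varphi$ has Fourier transform $e^{-\xi^{2q}}$. The Schwartz function $\varphi$ has integral $1$, and its moments of orders $1,\dots,2q-1$ vanish. Therefore, for the functions $g$ below,
$$\|T_vg-g\|_\infty\le C\sup_{|t|\le1}\|\Delta^{2q}_{tv}g\|_\infty.\tag{7.14}$$
Indeed, on each line we can write $g(z+tv)=g_0(t)+g_1(t)$, with $\|g_0\|_\infty+\|g_1^{(2q)}\|_\infty$ bounded by the right-hand side (DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4). Taylor's formula applied to $g_1$ then gives (7.14).

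*The volume halves at each step.* Let $v=H_Pw$ with $|w|=R_0$, and use the coordinates $H_P^\top\xi$. The set $\{P\le1\}$ contains the ball of radius $d_1^{-1/2}$. The set $\{P_v\le1\}$ lies in the intersection of the unit ball with a slab of width $2/R_0$. We choose $R_0$ so large that $V(P_v)\le V(P)/2$.

There are then $O(\log n)$ steps, and at most $C\eta^{1-d_1}\log n\le n^\zeta$ queries.

Put $\varrho=\varepsilon^{1/\alpha_{d_1}}$. All the vectors that define $P$ have length at most $2\varrho$, so $\|H_P\|\le C\varrho\log n$. By rapid decay, truncating $W_P$ to the unit ball changes each mean by $O(1/n)$. Over all steps this adds $O(n^{-1}\log n)=o(\varepsilon)$, which we ignore from now on.

*A good candidate exists.* Put $\varepsilon_P=(R_0^{d_1}|\det H_P|)^{1/s_X}$. We choose $C_2$ so that $\varepsilon_P\le\varepsilon$ whenever $V(P)>C_2\varepsilon^{-s_X}$.

Let $f\in\mathcal H(\alpha,U)$ and let $B$ be the unit ball. The ellipsoid $E=U\,\mathrm{diag}(\varepsilon_P^{1/\alpha_i})B$ has the same volume as $R_0H_PB$, so it is not contained in the interior of the latter. Hence it contains a vector $v^*$ with $|H_P^{-1}v^*|=R_0$. This vector satisfies $|v^*|\le\varrho$.

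Let $w$ be a point of the net within $\eta$ of $H_P^{-1}v^*$, and put $v=H_Pw$. Then $|v|\le\varrho+\eta\|H_P\|\le2\varrho$, so $v$ is a candidate.

Let $g_P=(W_P\otimes K_h)*f$. By (7.14) and (7.1), and then by (7.2) and (7.13),
$$\|g_{P_v}-g_P\|_\infty\le C\sup_{|t|\le1}\big\{\|\Delta^q_{tv^*}g_P\|_\infty+\|\Delta^q_{t(v-v^*)}g_P\|_\infty\big\}\le C(\varepsilon_P+\eta^q).$$
Here $\eta^q\le1/n$. Let $\tau_P$ be the bound (7.10) with $V=V(P)$ and $D=D_h$. The rule minimizes $\hat N$, so the form $P'$ that it selects satisfies
$$\|g_{P'}-g_P\|_{x,2}\le C(\varepsilon_P+1/n)+2\tau_P.\tag{7.15}$$

*Summation.* The form $P_0$ is built from $d_1$ vectors of length $\varepsilon^{1/\alpha_1}$. They all belong to $U\,\mathrm{diag}(\varepsilon^{1/\alpha_i})B$. So (7.14) and (7.2) give $\|g_{P_0}-f\|_\infty\le C\varepsilon$.

Since $V(P)$ at least halves at each step, the sums along the path are geometric:
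$$\sum\varepsilon_P\le C\varepsilon,\qquad\sum\tau_P\le C\tau_{P_0}.$$
We have $V(P_0)\asymp\varepsilon^{-s_X-\theta}$ and $n=\varepsilon^{-2-s}$. Because $\theta<s_Y/2$,
$$\tau_{P_0}^2\le C(\log n)^4\,\varepsilon^{2+s_Y/2-\theta}\le\varepsilon^2 .$$
Summing (7.15) bounds the final bias by $C\varepsilon$. By Lemma 1 and the stopping rule, the final variance is at most $CV(P)D_h/n\le C\varepsilon^2$. ∎

## Appendix: Proofs of technical results

### A.1 Proof of Lemma 1

We have $\|w\|_2^2\le CV$ and $\|\chi\|_2^2\le CD$. By $(H_3)$,
$$\mathrm{tr}\,\Gamma_f\le\delta^{-1}\|w\|_2^2\|\chi\|_2^2\le CVD,\qquad\sup\|\phi[W]\|\le CV\sqrt D .$$
For $\|a\|_2=1$, the bound $f\le2$ and Young's inequality give $\mathbb E_f\langle a,\phi[W]\rangle^2\le2\delta^{-1}\|w\|_2^2\|\chi\|_1^2$. So $\|\Gamma_f\|\le CV$, and $\|\Gamma_f\|_{HS}^2\le\|\Gamma_f\|\,\mathrm{tr}\,\Gamma_f\le CV^2D$.

Both $K_m$ and $K_m*K_{m'}$ satisfy the conditions of the lemma with $V=|\det H|^{-1}$ and $D=D_h$. This proves the claim about admissible answers.

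For the sample, we use Talagrand's inequality (Bousquet, 2002). With probability at least $1-e^{-t}$, an empirical mean in a Hilbert space is within
$$C\big\{(\mathrm{tr}\,\Gamma_f/n)^{1/2}+(t\|\Gamma_f\|/n)^{1/2}+t\sup\|\phi\|/n\big\}$$
of its expectation. Here this is at most
$$C\sigma(m)\big\{1+(t/D_h)^{1/2}+t\,(n|\det H|)^{-1/2}\big\}.$$
For $t=(\log n)^{3/2}$, condition $(CK)$ makes it at most $C_0\sigma(m)$.

Under $(CK)$, every bandwidth is within distance $\log n$ of the identity. By Lemma 3 (a), $|S|\le Cn^C$. A union bound over pairs ends the proof. ∎

### A.2 Proof of Lemma 2

Let $n'$ be the block size. Put $\mu=\|\mathbb E_f\phi\|$ and $v=\|\Gamma_f\|_{HS}/n'$. Then $\mathbb ET_i=\mu^2$ and
$$\mathrm{var}\,T_i=2\langle\mathbb E_f\phi,\Gamma_f\mathbb E_f\phi\rangle/n'+v^2\le2\mu^2v+v^2 .$$
By Chebyshev's inequality, $|T_i-\mu^2|\le3\mu\sqrt v+2v$ with probability at least $3/4$. On this event $|\{T_i\}_+^{1/2}-\mu|\le5\sqrt v$, as one sees by treating $\mu\ge\sqrt v$ and $\mu<\sqrt v$ separately. By Hoeffding's inequality, this holds for a majority of the pairs with probability at least $1-e^{-B/8}$. ∎

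### A.3 Proof of Lemma 3

(a) Let $H_*$ be the $x$-block of the center of the ball. Associate to $H$ the matrix $\Sigma=(H_*^{-1}H)(H_*^{-1}H)^\top$, whose eigenvalues lie in $[e^{-2t},e^{2t}]$. If $\|\Sigma-\Sigma'\|\le e^{-2t}$, then $\Sigma\preceq2\Sigma'$ and $\Sigma'\preceq2\Sigma$. The two bandwidths are then at distance at most $\frac12\log2<\frac12$. A volume comparison in the space of matrices gives the bound $(1+2e^{4t})^{d_1^2}$.

(b) Let $\mu$ be the Haar probability on the orthogonal group, and let
$$B_t=\{U:\|H_0^{-1}U^{\pm1}H_0\|\le e^t\}.$$
The $\rho$-balls are the left translates of the $B_t$. So the packing number lies between $1/\mu(B_{1/2})$ and $1/\mu(B_{1/4})$.

Let $Z$ be skew-symmetric with $|Z_{ij}|\le h_i/(4d_1h_j)$ for $i<j$. Then $\|Z\|\le1/4$ and $\|H_0^{-1}ZH_0\|\le1/4$, so $e^Z\in B_{1/4}$. On $\{\|Z\|\le1/4\}$ the exponential is injective, with Jacobian bounded below. Hence $\mu(B_{1/4})\ge c\prod_{i<j}h_i/h_j$.

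Conversely, choose a neighborhood $O$ of the identity on which the entries above the diagonal form a chart in which $\mu$ has a bounded density. Every $U\in B_1$ satisfies $|U_{ij}|\le eh_i/h_j$. So $\mu(B_1\cap O)\le C\prod_{i<j}h_i/h_j$.

Cover the group by a fixed finite number of sets $O'$ such that $O'^{-1}O'\subset O$. If $U\in B_{1/2}\cap O'$, then $B_{1/2}\cap O'\subset U(B_1\cap O)$. Hence $\mu(B_{1/2})\le C\prod_{i<j}h_i/h_j$. ∎
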